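\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\tB}{\widetilde{\mathcal B}}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{The Greedy Policy of Q-learning: Tight Sample Complexity and Optimal Step and Batch Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q-learning is run in order to act greedily on its output, but its sharp guarantees concern only the estimated values. With effective horizon $H=1/(1-\gamma)$, those guarantees give an $\eps$-optimal greedy policy after $\tO(H^6/\eps^2)$ samples per state-action pair. We determine the correct order, for $\eps\le1$, for synchronous sample-averaged Q-learning, which includes ordinary Q-learning. The answer depends on the schedule. A cooling schedule, realized by geometrically decaying steps or by batches that grow sharply near the end, needs $\tO(H^4/\eps^2)$ samples in every finite Markov decision process. No preset choice of steps, batches and averaging weights does better, either for the policy or for the values. Constant, polynomial and rescaled linear schedules need $\widetilde\Omega(H^5/\eps^2)$ samples for the policy, and a constant schedule attains this order. The main upper bound follows from a stronger fact: after $N$ samples per pair, the cooled last iterate has Bellman residual $\tO(H/\sqrt N)$, the best order possible for any algorithm. This also yields finite-sample confidence bands that need neither an action gap nor a unique optimal policy.
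\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} is the basic model-free method of reinforcement learning. It produces a table of estimated action values, and its user takes in each state the action with the largest entry. The user therefore needs to know how much reward this greedy policy loses and how to certify that the loss is small. The tuning decisions are the step size and, when a simulator is available, the number of samples averaged in each update.

Panda, Liu and Xiang \cite{panda} study these decisions for the algorithm they call sample-averaged Q-learning (SA-QL). They derive a functional central limit theorem for polynomial step and batch schedules, and they compare schedules experimentally. Their limit theorem does not show a benefit from batching: for a fixed number of samples, the limiting variance is smallest when the batch size is constant. It remains to find out whether scheduling can change the order of the sample complexity, and which schedule is best.

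The finite-sample theory has a related gap. Li, Cai, Chen, Wei and Chi \cite{li} prove that Q-learning estimates the optimal values to accuracy $\eps\le1$ with $\tO(H^4/\eps^2)$ samples per pair, and that this is tight for constant and rescaled linear steps. Passing from values to the greedy policy can multiply the error by $H$ \cite{singh}, which gives $\tO(H^6/\eps^2)$. We know of no better policy bound for the unmodified algorithm.

We settle both questions up to logarithmic factors.
\begin{enumerate}
\item We give a schedule under which the last iterate has a Bellman residual of minimax order (Theorem~\ref{thm:main}). Its greedy policy is $\eps$-optimal after $\tO(H^4/\eps^2)$ samples per pair, and one further batch certifies this. The update rule is unchanged.
\item We prove that $H^4/\eps^2$ is a lower bound for every schedule and every convex average of the iterates, both for the policy and for the values (Theorem~\ref{thm:lower}).
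\item We prove that the schedules of \cite{panda}, and constant and rescaled linear steps, lose a full factor $H$ for the policy. The best order among them is $H^5/\eps^2$ (Theorem~\ref{thm:standard}).
\end{enumerate}

Section II reviews earlier work and Section III defines the algorithm. Section IV states the upper bound and its use for inference. Section V compares schedules. All proofs not given there are in the appendix.

\section{Related Works}

Finite-sample bounds for the values learned by Q-learning were obtained by Even-Dar and Mansour \cite{evendar} and sharpened by Wainwright \cite{wainwright} and Li et al.\ \cite{li}; see \cite{monograph} for a recent account. Over all algorithms the optimal order is $H^3/\eps^2$. Azar et al.\ \cite{azar} established this with the total variance argument that we also use, and Sidford et al.\ \cite{sidford} attain it for policies by variance reduction. Scherrer and Lesner \cite{scherrer} show that adversarial errors can trap the greedy policy of value iteration in a self-loop, and they avoid the resulting loss by using nonstationary policies. Our policy lower bound uses the same kind of trap, driven by sampling noise.

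Inference for averaged Q-learning is developed in \cite{xli,panda,liu}. These works give Gaussian approximations, which rest on linearizing the Bellman operator near its fixed point. Zhang and Xie \cite{zhang} describe the bias that appears when optimal actions are tied and linearization fails. Bonnerjee et al.\ \cite{bonnerjee} analyze steps that decay to zero at a prescribed time. In stochastic optimization, geometric decay is known to improve the last iterate \cite{ge}, and Smith et al.\ \cite{smith} observe that growing batches can replace decaying steps.

Cominetti, Soto and Vaisman \cite{csv} prove that $k$ damped iterations of a nonexpansive map leave a residual of order $k^{-1/2}$, using a random walk representation. Bravo and Cominetti \cite{bravo} treat noisy iterations by adding up the norms of the filtered errors. Better residual bounds have been obtained by changing the algorithm, through anchoring \cite{contreras} or anchoring with variance reduction \cite{lee}.

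Our main technical step is to recover the $k^{-1/2}$ smoothing in the presence of noise without adding up the errors. Their sum is too large here, because maximization turns noise into bias. We show instead that this bias varies slowly in time. Two classical ideas enter: value functions of control problems are semiconvex in their parameters \cite{fleming}, and a change in the rate of a Poisson clock can be measured by its score. To our knowledge, the way they are combined in Claim~\ref{cl:smooth} is new.

\section{Problem Setup}

Consider a Markov decision process (MDP) with finite state and action sets $\mathcal S,\mathcal A$ and discount factor $\gamma\in[1/2,1)$. Put $D=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. Sampling a pair $z=(s,a)$ returns a reward $R$ and a next state $S'\sim P(\cdot|z)$. The Bellman operator is
\[
\cT Q(z)=\E\big[R+\gamma\max_{a'}Q(S',a')\big].
\]
Its fixed point is $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. A policy $\pi$, with value functions $V^\pi$ and $Q^\pi$, is $\eps$-optimal if $V^\pi\ge V^*-\eps$ in every state.

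A \emph{schedule} is a deterministic sequence of steps $\eta_t\in(0,1]$ and integer batch sizes $B_t\ge1$, for $t=1,\dots,T$. Starting from $Q_0=0$, SA-QL computes
\begin{equation}\label{eq:alg}
Q_t=(1-\eta_t)Q_{t-1}+\eta_t\widehat\cT_tQ_{t-1},\qquad
\widehat\cT_tQ(z)=\frac1{B_t}\sum_{i=1}^{B_t}\Big[R_{t,i}(z)+\gamma\max_{a'}Q(S'_{t,i}(z),a')\Big].
\end{equation}
The samples are independent across $t$, $i$ and $z$. The number of samples per pair is $N=\sum_tB_t$. Ordinary synchronous Q-learning is the case $B_t\equiv1$.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Other operations on vectors are entrywise. The letters $c,C$ denote positive absolute constants that may change from line to line.

If $\pi$ is greedy for $Q$, then $\cT$ and the Bellman operator of $\pi$ are $\gamma$-contractions that agree at $Q$. This gives the classical bounds \cite{macqueen}
\begin{equation}\label{eq:bracket}
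Q-H\|\cT Q-Q\|\le Q^\pi\le Q^*\le Q+H\|\cT Q-Q\|.
\end{equation}
In particular $\pi$ is $2H\|\cT Q-Q\|$-optimal. We therefore study the \emph{residual} $\cT Q_T-Q_T$.

\section{Finite-Sample Results}

\subsection{Bellman Residual of Sample-averaged Q-learning}

Fix a failure probability $\delta\in(0,1/2)$ and a budget parameter $n\ge3$. Define
\[
\ell=\log(nD/\delta),\qquad k_t=100+\sum_{j>t}\eta_j,\qquad K=k_0 .
\]
We call $k_t$ the \emph{level} at iteration $t$. Apart from the offset, it is the total step size that remains.

\begin{assumption}\label{A1}
All rewards lie in $[0,1]$.
\end{assumption}

\begin{assumption}[Cooling schedule]\label{A2}
For a sufficiently large absolute constant $C_0$:
\begin{enumerate}
\item[(i)] $\eta_t/B_t=(k_{t-1}+k_t)/(2n)$ for all $t$;
\item[(ii)] $\max_t\eta_t\le H^{-2}$, \ $10^3H\ell\le K\le2\cdot10^3H\ell$, \ and $n\ge C_0H^4\ell^2$.
\end{enumerate}
\end{assumption}

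Assumption~\ref{A1} is our only condition on the MDP. It implies $0\le Q_t\le H$. Assumption~\ref{A2}(i) makes the weight of each sample proportional to the current level. To build such a schedule, choose the batch sizes and work backward from $k_T=100$ with
\[
k_{t-1}=k_t\,\frac{2n+B_t}{2n-B_t},\qquad \eta_t=k_{t-1}-k_t,
\]
until the level exceeds $10^3H\ell$. Since $\log(k_{t-1}/k_t)\ge B_t/n$, we have $N\le n\log K$. The choice $B_t\equiv1$ gives ordinary Q-learning with geometrically decaying steps. The choice $B_t=\lfloor n/(2H^2k_t)\rfloor$ keeps all steps in $[H^{-2}/4,H^{-2}]$ and uses $T=O(H^3\ell)$ updates, with batches of order $n/(H^2+T-t)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1} and \ref{A2}, with probability at least $1-\delta$,
\[
\|\cT Q_T-Q_T\|\le C\ell^4\,\frac{H}{\sqrt n}.
\]
\end{theorem}

The usual bound $\|\cT Q_T-Q_T\|\le2\|Q_T-Q^*\|$ gives only $\tO(H^2/\sqrt n)$. No algorithm improves on the order in Theorem~\ref{thm:main}, up to logarithms. To see this, let a pair lead with probability $1/2\pm c/\sqrt N$ to an absorbing state with reward $1$, and otherwise to one with reward $0$. A table with residual at most $1/4$ values these two states at least $H/2$ apart. Its Bellman images in the two models then differ by at least $\gamma cH/\sqrt N$, while $N$ samples cannot reliably distinguish the models.

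\subsubsection{Proof Sketch}
Measure time by accumulated step size, and divide the run into blocks on which the level halves. In a block that starts at level $k$, put $\omega=\ell H\sqrt{k/n}$. We compare the iterates with the mean curve $m$ of a Gaussian model started from the current table. The proof has two parts, stated precisely in the appendix.

\noindent\textbf{Claim 1:} At the end of the block, the iterate is within $O(\omega)$ of $m$.

\noindent\textbf{Claim 2:} If $m$ is $L$-Lipschitz up to an additive error $O(\omega)$, then by the end of the block it is Lipschitz with constant $(1+C/\ell)L+O(\ell^2\omega/\sqrt k)$ and no additive error.

Under cooling, $\omega/\sqrt k=\ell H/\sqrt n$ is the same in all blocks. Each block thus smooths out the fluctuations of the previous one at the same cost in slope. There are $O(\ell)$ blocks, and the final slope controls the residual.

Claim 2 is the difficult part, because the bias in $m$ can be of order $\sqrt k$ times the fluctuations. We change the speed of the recursion slightly on an interval while keeping the noise fixed. By Brownian scaling and concentration, this amounts to a shift of time, up to an error $O(\omega)$. Convexity of the Bellman operator bounds the second derivative with respect to the speed from below, in terms of first derivatives on subintervals. Taylor's formula then bounds the first derivatives by the desired quantity plus a small multiple of themselves.

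Theorem~\ref{thm:main} and \eqref{eq:bracket} give the sample complexity.

\begin{corollary}\label{cor:policy}
Let $0<\eps\le1$. There is a cooling schedule, which may have $B_t\equiv1$, with
\[
N\le C\,\frac{H^4}{\eps^2}\log^9\frac{DH}{\eps\delta}
\]
such that the following holds in every MDP satisfying Assumption~\ref{A1}. With probability at least $1-\delta$, we have $\|Q_T-Q^*\|\le\eps$ and every greedy policy of $Q_T$ is $\eps$-optimal.
\end{corollary}

\subsection{Inference via the Residual}

Unlike the estimation error, the residual can be measured. Draw one more batch, of size $\lceil n\rceil$, and set
\[
\widehat w=H\,\|\widehat\cT_{T+1}Q_T-Q_T\|+H^2\sqrt{\frac{\log(2D/\delta)}{2n}} .
\]

\begin{corollary}\label{cor:band}
Under Assumption~\ref{A1} and for any schedule, with probability at least $1-\delta$ the band $Q_T\pm\widehat w$ contains all entries of both $Q^*$ and $Q^\pi$, where $\pi$ is greedy for $Q_T$. If Assumption~\ref{A2} also holds, then $\widehat w\le C\ell^4H^2/\sqrt n$ with probability at least $1-2\delta$.
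\end{corollary}

\begin{proof}
The sampled targets lie in $[0,H]$. By Hoeffding's inequality, $\|\widehat\cT_{T+1}Q_T-\cT Q_T\|\le H\sqrt{\log(2D/\delta)/(2n)}$ with probability at least $1-\delta$. Apply \eqref{eq:bracket} and Theorem~\ref{thm:main}.
\end{proof}

The validity of this band is elementary, and the new content is its width. By Theorem~\ref{thm:lower}(ii) below, the width matches, up to logarithms, the worst-case mean error of the best SA-QL estimator.

\section{Comparison of Schedules}

We compare schedules by worst-case bounds rather than by simulation. The output may be any average $\bar Q=\sum_{t=1}^Tw_tQ_t$ with deterministic weights $w_t\ge0$ that sum to one. This covers the last iterate, Polyak--Ruppert averaging and tail averaging. The schedule and the weights may depend on $\gamma$ and $\eps$.

\subsection{Arbitrary Schedules}

Define
\[
I_t=\Big\{1\le j\le t:\sum_{j<i\le t}\eta_i\le\tfrac14\Big\},\qquad N_t=\sum_{j\in I_t}B_j,\qquad N_*=\max_tN_t .
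\]
The number $N_t$ counts the recent samples that later updates have not yet substantially overwritten.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,H_0$ such that the following holds for $H\ge H_0$, $0<\eps\le1$, every schedule and all weights. Let $\mathcal M$ be the class of MDPs with three states and two actions that satisfy Assumption~\ref{A1}.
\begin{enumerate}
\item[(i)] If the greedy policy of $\bar Q$ is $\eps$-optimal with probability at least $0.99$ throughout $\mathcal M$, then $\sum_t\eta_t\ge H/8$ and $N\ge N_*\ge cH^4/\eps^2$.
\item[(ii)] If $\E\|\bar Q-Q^*\|\le\eps$ throughout $\mathcal M$, then $N\ge cH^4/\eps^2$.
\end{enumerate}
\end{theorem}

Part (i) explains the shape of the cooling schedule. The run must last for time of order $H$, and one window of constant duration must contain order $H^4/\eps^2$ samples. An optimal schedule must therefore spend a large share of its budget in one short window.

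\subsection{Constant, Polynomial and Rescaled Linear Schedules}

The usual schedules spread their samples too evenly to do this.

\begin{theorem}\label{thm:standard}
(i) Assume the hypotheses of Theorem~\ref{thm:lower}(i). If $\eta_t=\eta t^{-\rho}$ and $B_t=B\lceil t^\beta\rceil$, with $0\le\rho<1$ and $\beta\ge0$, then
\[
N\ge c\,\frac{1-\rho}{1+\beta}\,\frac{H^5}{\eps^2}.
\]
If $\eta_t=1/(1+bt)$ with $b>0$ and $B_t\equiv B$, then $N\log N\ge cH^5/\eps^2$.

(ii) Let $\eta_t\equiv\eta$ and $B_t\equiv B$. Suppose that Assumption~\ref{A1} holds, and that Assumption~\ref{A2}(ii) holds with $n=N$ and with $K$ redefined as $T\eta$. Then $\|\cT Q_T-Q_T\|\le C(\ell H)^{3/2}/\sqrt N$ with probability at least $1-\delta$. Hence a constant schedule gives an $\eps$-optimal policy with $N=\tO(H^5/\eps^2)$, for $\eps\le1$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Samples per pair for accuracy $\eps\le1$, in units of $\eps^{-2}$ and up to logarithms}
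\begin{tabular}{lcc}
\hline\hline
 & Values & Policy\\ \hline
Earlier upper bound for Q-learning \cite{li,singh} & $H^4$ & $H^6$\\
Best constant, polynomial or rescaled linear schedule (tight) & $H^4$ & $H^5$\\
Best of all schedules, attained by cooling (tight) & $H^4$ & $H^4$\\
Best of all algorithms \cite{azar,sidford} & $H^3$ & $H^3$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

Scheduling cannot improve the worst-case order at which Q-learning estimates values, but it saves a factor $H$ in the samples needed for a good policy. With cooling, the policy is as accurate as the values, the residual has minimax order, and the accuracy can be certified from data.

The results concern synchronous sampling, $\eps\le1$, and preset schedules shared by all entries. We have not optimized constants or logarithms. The upper bound uses small steps, and we do not know whether it holds with steps of constant size or with asynchronous updates along a single trajectory.

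\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\Delta_t=Q_t-Q^*$ and $\cB x=\cT(Q^*+x)-Q^*$, so that the residual is $\cB\Delta_T-\Delta_T$. Let
\[
g(s,a)=V^*(s)-Q^*(s,a)\ge0,\qquad \sigma(z)^2=\operatorname{Var}\big(R+\gamma V^*(S')\big)\le H^2 .
\]
A \emph{policy matrix} has entries $J(z,(s',a'))=\gamma P(s'|z)\pi(a'|s')$ for some randomized policy $\pi$. Then $\cB x=\max_JJ(x-g)$.

\medskip\noindent\textbf{The Gaussian model.}
Obtain $\tB$ from $\cB$ by replacing each maximum $\max_ay_a$ over actions with $(n\ell)^{-1}\log(|\mathcal A|^{-1}\sum_ae^{n\ell y_a})$. The coordinates of $\tB$ are smooth and convex, its Jacobian $J(x)$ is a policy matrix, and
\begin{equation}\label{eq:soft}
0\le\cB x-\tB x\le1/n,\qquad \tB x\le J(x)(x-g).
\end{equation}
A \emph{speed} is a piecewise constant function $\lambda$ with values in $[1/2,3/2]$. Write $\Lambda(\tau)=\int_0^\tau\lambda$. Given a continuous path $U$ in $\mathbb R^D$, let $X_\tau$ be $\sigma U_\tau$ with its entries clipped to $[-1,1]$. For $\|f\|\le2H$, let $Y=Y^\lambda$ solve
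\begin{equation}\label{eq:ode}
\dot Y_\tau=\lambda(\tau)\,r_\tau,\qquad r_\tau=\tB(Y_\tau+X_\tau)-Y_\tau,\qquad Y_0=f .
\end{equation}
Since $\|\tB(y+X_\tau)\|\le\gamma\|y\|+2$, we always have $\|Y_\tau\|\le2H$ and $\|r_\tau\|\le4H$.

Put $J_\tau=J(Y_\tau+X_\tau)$, and let $M(v,u)$ be the solution operator of $\dot x=\lambda(J_\tau-I)x$ from time $u$ to time $v$. It is nonnegative, with row sums $e^{-(\Lambda(v)-\Lambda(u))/H}$. The difference of two solutions of \eqref{eq:ode} obeys a linear equation of the same kind. So if $\widehat Y$ solves \eqref{eq:ode} with an additional forcing term $F_\tau$, then
\begin{equation}\label{eq:stable}
\|\widehat Y_v-Y_v\|\le e^{-\Lambda(v)/H}\|\widehat Y_0-Y_0\|+\int_0^ve^{-(\Lambda(v)-\Lambda(\tau))/H}\|F_\tau\|\,d\tau .
\end{equation}

An \emph{amplitude} is a continuous function $\alpha$ with $0\le\alpha\le\bar\alpha$, where $1/n\le\bar\alpha^2\le K/n$. From now on
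\[
dU_\tau=-U_\tau\,d\tau+\alpha(\tau)\,dW_\tau,\qquad U_0=0,
\]
where $W$ is a standard Brownian motion in $\mathbb R^D$. Let $m_{\alpha,f}(\tau)=\E Y^1_\tau$ be the mean at unit speed, and put $\omega=\ell H\bar\alpha$. Assumption~\ref{A2}(ii) makes $H\bar\alpha\sqrt\ell$ smaller than any required absolute constant. The cooling amplitude at level $k$ is $\alpha_k(\tau)=\sqrt{(k-\tau)_+/n}$, with $\bar\alpha=\sqrt{k/n}$. For it we write $m_{k,f}$ and $\omega_k$. Note that $\alpha_k(u+\cdot)=\alpha_{k-u}$.

\begin{lemma}\label{lem:gauss}
The following hold for times in $[0,K]$.
\begin{enumerate}
\item[(i)] For each speed $\lambda$ and time $\tau$, $\Pp(\|Y^\lambda_\tau-\E Y^\lambda_\tau\|>x\omega)\le2De^{-x^2\ell^2/72}$. Also $\sup_\tau\|U_\tau\|\le C\bar\alpha\sqrt\ell$, both in expectation and with probability at least $1-\delta/n$.
\item[(ii)] $\|m_{\alpha,f}(u+\tau)-m_{\alpha(u+\cdot),f'}(\tau)\|\le e^{-\tau/H}\|m_{\alpha,f}(u)-f'\|+C\omega$.
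\item[(iii)] If $k\ge200$ and $\tau+u\le0.7k$, then $\|m_{k-u,f}(\tau)-m_{k,f}(\tau)\|\le C\omega_ku/\sqrt k$.
\item[(iv)] If $\alpha=\alpha_k$, $k\ge200$, $\tau\le0.6k$ and $\|\lambda-1\|_{L^2}\le1/2$, then $\Lambda(\tau)\le0.7k$ and
\[
\|\E Y^\lambda_\tau-m_{k,f}(\Lambda(\tau))\|\le C\omega_k\|\lambda-1\|_{L^2}.
\]
\end{enumerate}
\end{lemma}

\medskip\noindent\textbf{Comparison with the algorithm.}
The recursion \eqref{eq:alg} reads
\[
\Delta_t=(1-\eta_t)\Delta_{t-1}+\eta_t(\cB\Delta_{t-1}+\xi_t+\zeta_t),
\]
where $\xi_t=\widehat\cT_tQ^*-Q^*$ and $\zeta_t=\widehat\cT_tQ_{t-1}-\widehat\cT_tQ^*-\cB\Delta_{t-1}$. Given a starting index $i$, put $\Xi_i=Z_i=0$ and
\[
\Xi_t=(1-\eta_t)\Xi_{t-1}+\eta_t\xi_t,\qquad Z_t=(1-\eta_t)Z_{t-1}+\eta_t\zeta_t .
\]
Then $y_t=\Delta_t-\Xi_t-Z_t$ satisfies
\begin{equation}\label{eq:y}
y_t=(1-\eta_t)y_{t-1}+\eta_t\cB\Delta_{t-1}.
\end{equation}
Write $\tau_t=\eta_{i+1}+\dots+\eta_t$. The next lemma and Claim~\ref{cl:block} use Assumption~\ref{A2}(i) only through $\eta_t/B_t\le K/n$ and $N\le n\log K$.

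\begin{lemma}\label{lem:prior}
(i) Fix $R_0>0$ and suppose that $\eta_t/B_t\le\bar\alpha^2$ for $i<t\le j$. With probability at least $1-\delta/n$, the following hold for all these $t$. First, $|\Xi_t|\le C\bar\alpha\sqrt\ell(\sigma+1)$. Second, if $\max_{i\le u<t}\|\Delta_u\|\le R_0$, then $\|Z_t\|\le C\bar\alpha\sqrt\ell R_0$.

(ii) On an event $\mathcal E$ of probability at least $1-\delta/2$, we have $\|\Delta_t\|\le C\ell H^2/\sqrt n\le1$ whenever $\eta_1+\dots+\eta_t\ge K/2$.
\end{lemma}

A \emph{block} is a range $i<t\le j$ with $\eta_1+\dots+\eta_i\ge K/2$. An amplitude \emph{matches} the block if $\int_{\tau_{t-1}}^{\tau_t}\alpha^2=\eta_t^2/B_t$ throughout it. This implies $\eta_t/B_t\le\bar\alpha^2$. By Assumption~\ref{A2}(i), the amplitude $\alpha_{k_i}$ matches.

\begin{claim}\label{cl:block}
For a block with a matching amplitude, the probability that $\mathcal E$ occurs and $\|\Delta_j-m_{\alpha,\Delta_i}(\tau_j)\|>C\omega$ is at most $C\delta/n$.
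\end{claim}

\begin{proof}
We use the bounded case of Sakhanenko's theorem \cite{sakhanenko,zaitsev}. Independent centered variables $\chi_1,\dots,\chi_p$ with $|\chi_u|\le b$ can be coupled with independent centered Gaussians $\chi_u'$ of the same variances so that
\[
\E\exp\Big(\frac cb\max_{v\le p}\Big|\sum_{u\le v}(\chi_u-\chi'_u)\Big|\Big)\le1+p .
\]
Condition on the first $i$ iterations. Each coordinate of $\sum_{i<u\le t}\eta_u\xi_u$ is a partial sum of at most $N$ independent centered terms bounded by $H\bar\alpha^2$. The coordinates are independent, and the amplitude matches their variances. So we can construct $W$ such that, with probability at least $1-\delta/n$,
\[
e_t=\sum_{i<u\le t}\eta_u\xi_u-\sigma\int_0^{\tau_t}\alpha\,dW
\quad\text{satisfies}\quad \max_t\|e_t\|\le CH\bar\alpha^2\ell\le C\bar\alpha\ell .
\]
With probability at least $1-2\delta/n$, clipping is inactive and $\sigma U$ oscillates by at most $C\bar\alpha\ell$ on each $[\tau_{t-1},\tau_t]$. This follows from Lemma~\ref{lem:gauss}(i), the reflection principle and $\eta_t\le H^{-2}$. The difference $d_t=\Xi_t-\sigma U_{\tau_t}-e_t$ satisfies
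\[
d_t=(1-\eta_t)d_{t-1}-\eta_te_{t-1}+\int_{\tau_{t-1}}^{\tau_t}\sigma(U_\tau-U_{\tau_{t-1}})\,d\tau .
\]
Hence $\|d_t\|\le C\bar\alpha\ell$, and $\|\Xi_{t-1}-X_\tau\|\le C\bar\alpha\ell$ on $[\tau_{t-1},\tau_t]$.

Now work also on $\mathcal E$ and on the event of Lemma~\ref{lem:prior}(i) with $R_0=1$. Then $\|Z_t\|\le C\bar\alpha\ell$ and $\|\Xi_t\|\le C\omega$. By \eqref{eq:y} and Lemma~\ref{lem:prior}(ii),
\[
\|y_t-y_{t-1}\|\le H^{-2}\big(2\|\Delta_{t-1}\|+\|\Xi_{t-1}\|+\|Z_{t-1}\|\big)\le C\bar\alpha\ell .
\]
The linear interpolation of the points $(\tau_t,y_t)$ therefore solves \eqref{eq:ode}, with $\lambda=1$ and $f=\Delta_i$, up to a forcing term of norm at most
\[
2\|y_t-y_{t-1}\|+\|\Xi_{t-1}-X_\tau\|+\|Z_{t-1}\|+1/n\le C\bar\alpha\ell .
\]
By \eqref{eq:stable}, $\|y_j-Y^1_{\tau_j}\|\le C\omega$. Lemma~\ref{lem:gauss}(i) and a union bound finish the proof.
\end{proof}

\medskip\noindent\textbf{Smoothing.}
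Fix $200\le k\le K$ and the amplitude $\alpha_k$. For a speed $\lambda$ on $[0,0.6k]$, define along $Y^\lambda$
\[
G(u,v)=\int_u^vM(v,\tau)r_\tau\,d\tau,\qquad \Gamma(\lambda)=\sup_{0\le u<v\le0.6k}\frac{\|G(u,v)\|}{\sqrt{v-u}}\le4H\sqrt k .
\]
The following lemma holds for every noise path.

\begin{lemma}\label{lem:convex}
Let $\phi(\theta)$ be the value at time $v$ of the solution with speed $\lambda+\theta\mathbf 1_{[u,v]}$. Then $\phi'(0)=G(u,v)$ and $\phi''(0)\ge-C\ell\,(v-u)\,\Gamma(\lambda)$.
\end{lemma}

\begin{claim}\label{cl:smooth}
Let $m=m_{k,f}$, $L\ge0$ and $\Omega\ge\omega_k$. Suppose that $\|m(u)-m(v)\|\le L|u-v|+\Omega$ whenever $u,v\in[0,0.7k]$ and $|u-v|\le\sqrt k$. Then
\[
\|m'(\tau)\|\le(1+C/\ell)L+C\ell^2\Omega/\sqrt k\qquad\text{for }0.5k\le\tau\le0.6k .
\]
\end{claim}

\begin{proof}
Put $q=\lceil\ell\rceil+1$ and $\kappa=c/\ell^2$, with $c$ small. Let $\mathcal P_i$ consist of the speeds
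\[
\lambda=1+\sum_{j=1}^i\theta_j\mathbf 1_{[u_j,v_j]},\qquad [u_j,v_j]\subseteq[0,0.6k],\quad v_j-u_j\ge1,\quad|\theta_j|\le\frac{\kappa}{\sqrt{v_j-u_j}} .
\]
These classes increase with $i$. On $\mathcal P_q$, both $\sup|\lambda-1|$ and $\|\lambda-1\|_{L^2}$ are at most $q\kappa\le1/2$.

\emph{Step 1: a change of speed is nearly a shift of time.} With probability at least $1-2/n$,
\begin{equation}\label{eq:uniform}
\|X_\tau\|\le C\Omega\quad\text{and}\quad\|Y^\lambda_\tau-m(\Lambda(\tau))\|\le C\Omega\qquad\text{for all }\lambda\in\mathcal P_q,\ \tau\le0.6k .
\end{equation}
Indeed, by \eqref{eq:stable} and $\|r\|\le4H$, both $Y^\lambda_\tau$ and $m(\Lambda(\tau))$ are $CH$-Lipschitz in $(\lambda,\tau)$ for the distance $\|\lambda-\lambda'\|_{L^1}+|\tau-\tau'|$. These pairs have $3q+1$ real parameters, each bounded by $k\le n$. So they admit a $(1/n)$-net of size $e^{C\ell^2}$. Apply Lemma~\ref{lem:gauss}(i) and (iv) on the net, and use $H/n\le\Omega$.

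\emph{Step 2: bounding the first derivatives.} Assume \eqref{eq:uniform} and put $\Gamma_i=\sup_{\lambda\in\mathcal P_i}\Gamma(\lambda)$. Fix $i<q$, $\lambda\in\mathcal P_i$ and an interval $[u,v]$ of length $h$.

Suppose that $h\ge1$, and put $\theta_0=\kappa/\sqrt h$. For $|\theta|\le\theta_0$ the speed $\lambda+\theta\mathbf 1_{[u,v]}$ belongs to $\mathcal P_{i+1}$. Lemma~\ref{lem:convex}, applied at that speed, gives $\phi''(\theta)\ge-C\ell h\Gamma_{i+1}$. By \eqref{eq:uniform} and the hypothesis on $m$, we have $\|\phi(\pm\theta_0)-\phi(0)\|\le L\theta_0h+C\Omega$. Taylor's formula now gives, for both signs,
\[
\pm\theta_0\phi'(0)\le L\theta_0h+C\Omega+C\ell h\theta_0^2\,\Gamma_{i+1}.
\]
Choose the constant in $\kappa$ so that $C\ell\kappa\le1/\ell$. Then
\begin{equation}\label{eq:G}
\|G(u,v)\|\le Lh+\sqrt h\,\big(C\ell^2\Omega+\Gamma_{i+1}/\ell\big).
\end{equation}

Suppose that $h<1$. On a unit interval containing $[u,v]$, both $Y^\lambda$ and $r$ oscillate by at most $C(L+\Omega)$, by \eqref{eq:uniform}. The integral of $\lambda r$ over that interval is an increment of $Y^\lambda$. Hence $\|r\|\le C(L+\Omega)$ there, and $\|G(u,v)\|\le C(L+\Omega)\sqrt h$.

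The two cases give $\Gamma_i\le C(L\sqrt k+\ell^2\Omega)+\Gamma_{i+1}/\ell$. Iterating, and using $4H\sqrt k\,\ell^{-\ell}\le4H\sqrt k/n\le\Omega$, we get $\Gamma_1\le C(L\sqrt k+\ell^2\Omega)$. Insert this in \eqref{eq:G} with $i=0$. At unit speed and for $\tau\in[0.5k,0.6k]$,
\begin{equation}\label{eq:avg}
\|G(0,\tau)\|/\tau\le(1+C/\ell)L+C\ell^2\Omega/\sqrt k .
\end{equation}
The left side never exceeds $4H$, so \eqref{eq:avg} also holds in expectation.

\emph{Step 3: the slope of the mean.} For $\lambda=1+\theta\mathbf 1_{[0,\tau]}$ with small $\theta$, Lemma~\ref{lem:gauss}(iv) gives
\[
\|m(\tau+\theta\tau)-m(\tau)\|\le\E\|Y^\lambda_\tau-Y^1_\tau\|+C\omega_k|\theta|\sqrt\tau .
\]
Divide by $|\theta|\tau$ and let $\theta\to0$. By dominated convergence, $\|m'(\tau)\|\le\E\|G(0,\tau)\|/\tau+C\omega_k/\sqrt\tau$. Now apply \eqref{eq:avg}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
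Choose blocks backward from $T$. A block that ends at level $k'$ starts at the last index whose level $k$ is at least $2k'$, so $2k'\le k\le2k'+1$. Keep the blocks with $k\le K/2$. There are at most $C\ell$ of them, and the earliest starts at a level of at least $K/5$. With probability at least $1-\delta$, the comparison in Claim~\ref{cl:block} holds for all of them. Assume that it does.

Call $f$ \emph{$L$-regular at level $k$} if
\[
\|m_{k,f}(u)-f\|\le Lu+C_*\omega_k\qquad\text{for }0\le u\le\sqrt k,
\]
where the absolute constant $C_*$ is fixed below. Consider a block from level $k$ to level $k'$. Let $f$ and $f'$ be the values of $\Delta$ at its start and end, and put $h=k-k'$ and $m=m_{k,f}$. By Lemma~\ref{lem:gauss}(ii) and (iii), for $u\le\sqrt k$ and $\tau+u\le0.7k$,
\begin{equation}\label{eq:persist}
\|m(\tau+u)-m(\tau)\|\le e^{-\tau/H}\|m(u)-f\|+C\omega_k .
\end{equation}
For $u\le\sqrt{k'}$ we have $h+u\in[0.5k,0.6k]$. Lemma~\ref{lem:gauss}(ii) and Claim~\ref{cl:block} give
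\begin{equation}\label{eq:restart}
\|m_{k',f'}(u)-f'\|\le\|m(h+u)-m(h)\|+C\omega_k .
\end{equation}

In the earliest block $h\ge H\ell$, so $e^{-h/H}\|m(u)-f\|\le3H/n\le\omega_k$. Since $\omega_k\le2\omega_{k'}$, \eqref{eq:persist} and \eqref{eq:restart} show that $f'$ is $0$-regular if $C_*$ is large enough compared with the constants in these two inequalities.

In a later block, suppose that $f$ is $L$-regular. Then \eqref{eq:persist} verifies the hypothesis of Claim~\ref{cl:smooth} with $\Omega=(C_*+C)\omega_k$. That claim and \eqref{eq:restart} show that $f'$ is $L'$-regular, with the same $C_*$ and
\[
L'=(1+C/\ell)L+C\ell^3H/\sqrt n .
\]
After at most $C\ell$ blocks, $f=\Delta_T$ is therefore $L$-regular at level $100$ with $L\le C\ell^4H/\sqrt n$.

Finally, start the Gaussian model from this $f$ at level $100$. For $u\le1$, regularity and Lemma~\ref{lem:gauss}(i) give
\[
\E\|r_u-(\cB f-f)\|\le2\,\E\|Y_u-f\|+\E\|X_u\|+1/n\le C(L+\omega_{100}).
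\]
Since $\int_0^1\E r_u\,du=m_{100,f}(1)-f$, we conclude that $\|\cB f-f\|\le C(L+\omega_{100})\le C\ell^4H/\sqrt n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Assume $H\ge64$. Put $p_{tj}=\eta_j\prod_{j<i\le t}(1-\eta_i)$. For a sequence $v$, write
\[
(\cF v)_t=\sum_{j\le t}p_{tj}v_{j-1},\qquad\bar v=\sum_tw_tv_t,\qquad p_0=\overline{\cF1}>0 .
\]
At an absorbing state with reward $r$, the iterate equals $rh_t$, where $h=\cF(1+\gamma h)$. Here $h_0=0$ and $0\le h_t-h_{t-1}\le\eta_t$. If $h_t\ge4$, then $I_t$ does not contain $1$, and so
\begin{equation}\label{eq:window}
\tfrac14\le\sum_{j\in I_t}\eta_j\le\tfrac54,\qquad\text{and}\qquad h_{j-1}\ge h_t/2,\quad p_{tj}\ge\tfrac34\eta_j\quad\text{for }j\in I_t .
\end{equation}
Each MDP below has a decision state $s$ and two absorbing states.

\begin{proof}[Proof of (i)]
\emph{The run must be long.} Let the first action pay $1$ and lead to an absorbing state with reward $0$. Let the second pay $0$ and lead to one with reward $8/H$. Their true values are $1$ and $8\gamma>2$, so the second must be chosen. Their averaged estimates are $p_0$ and $(8\gamma/H)\overline{\cF h}$. Hence
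\begin{equation}\label{eq:long}
\overline{\cF h}\ge p_0H/8,\qquad\text{and so}\qquad\sum_t\eta_t\ge h_T\ge H/8 .
\end{equation}

\emph{The trap.} Now give the absorbing states rewards $1$ and $0$. The action \emph{go} pays $1/2$ and moves to one of them at random, with equal probabilities. The action \emph{wait} pays $1/2-b$, where $b=2\eps/H$, and stays at $s$. A policy that waits loses $2\eps$.

Let $x_t$ and $y_t$ be the estimates for go and wait, each reduced by $h_t/2$. With $\chi_j$ the mean of $B_j$ independent random signs,
\[
x_t=\sum_{j\le t}p_{tj}\frac{\gamma h_{j-1}}2\chi_j,\qquad y=\cF\big(-b+\gamma\max(x,y)\big).
\]
Put $d=\gamma\cF x-x$, which is linear in the signs. Then $y-x=d+\cF(-b+\gamma(y-x)_+)$. Since $\cF1\le1$, this gives $(y-x)_+\ge d_+-b$. Substituting back and averaging,
\[
\bar y-\bar x\ge\Psi-2bp_0,\qquad\Psi=\bar d+\gamma\,\overline{\cF d_+}.
\]
Reversing all signs turns $\Psi$ into a variable $\Psi'$ with the same law, and $\Psi+\Psi'=\Sigma:=\gamma\,\overline{\cF|d|}$.

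Put $\nu_t=(\E d_t^2)^{1/2}$ and $\mu=\gamma\,\overline{\cF\nu}$. If $h_t\ge4$ and $j\in I_t$, the coefficient of $\gamma h_{j-1}\chi_j/2$ in $-d_t$ is
\[
p_{tj}-\gamma\sum_{j<i\le t}p_{ti}p_{i-1,j}\ge\tfrac34\eta_j-\tfrac14\eta_j=\tfrac12\eta_j .
\]
By \eqref{eq:window}, the coefficients of the $N_t$ signs in this window sum to at least $h_t/64$. The Cauchy--Schwarz inequality gives $\nu_t\ge(h_t-4)/(64\sqrt{N_*})$ for all $t$. With \eqref{eq:long}, this yields $\mu\ge cp_0H/\sqrt{N_*}$.

A weighted sum of signs satisfies $\E d_t^4\le3\nu_t^4$, so $\E|d_t|\ge\nu_t/\sqrt3$. Thus $\E\Sigma\ge\mu/\sqrt3$, while $\E\Sigma^2\le\mu^2$ by Minkowski's inequality. The Paley--Zygmund inequality gives $\Pp(\Sigma\ge\mu/4)\ge1/12$, and hence $\Pp(\Psi\ge\mu/8)\ge1/24$. Success with probability $0.99$ therefore forces $\mu/8\le2bp_0$, which gives $N_*\ge cH^4/\eps^2$.
\end{proof}

\begin{proof}[Proof of (ii)]
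As in \cite{li}, we accumulate the bias caused by tied actions. Keep the absorbing rewards $1$ and $0$, and let both actions pay $1/2$. Wait stays at $s$. Go moves to each absorbing state with probability $1/(2H)$ and otherwise stays. Both actions have optimal value $H/2$.

Define $x,y$ as before and put $v=\max(x,y)$. Let $\chi_j$ be the batch mean of the variables that equal $1$, $-1$ or $0$ according as go reaches reward $1$, reaches reward $0$, or stays. Let $q_j$ be the fraction of the batch that leaves $s$. Then
\[
y=\gamma\cF v,\qquad x_t-y_t=A_t-\gamma\sum_{j\le t}p_{tj}q_jv_{j-1},\qquad A_t=\sum_{j\le t}p_{tj}\frac{\gamma h_{j-1}}2\chi_j .
\]
By induction $v_t\ge y_t\ge0$. The fraction $q_j$ has mean $1/H$ and is independent of $v_{j-1}$. Taking expectations in $v_t=y_t+(x_t-y_t)_+$ therefore gives $\E v_t\ge\gamma\E y_t+\frac12\E|A_t|$, and so
\begin{equation}\label{eq:bias}
\E y_t\ge(1-2\eta_t/H)\,\E y_{t-1}+\tfrac14\eta_t\,\E|A_{t-1}| .
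\end{equation}

A sum of $m$ of the three-valued variables has second moment $m/H$ and fourth moment at most $m/H+3m^2/H^2$. By H\"older's inequality, its mean absolute value is at least $\frac12\min(m/H,\sqrt{m/H})$. By Jensen's inequality, $\E|A_j|$ does not increase if we drop the samples outside $I_j$ and replace the remaining weights by their average. So \eqref{eq:window} gives
\[
\E|A_j|\ge c\min\Big(1,\sqrt{H/N_j}\Big)\qquad\text{if }h_j\ge H/4 .
\]

Fix $t$ with $h_t\ge H/2$, and consider the indices $j<t$ with $\sum_{j<i\le t}\eta_i\le H/4$. They satisfy $h_j\ge H/4$, and their steps $\eta_{j+1}$ sum to at least $H/8$. Each batch belongs to windows $I_j$ whose steps $\eta_{j+1}$ sum to at most $5/4$, so $\sum_j\eta_{j+1}N_j\le5N/4$. Among our indices, those with $N_j\le20N/H$ therefore carry total step size at least $H/16$. Over this range, the product of the factors $1-2\eta_i/H$ is at least $1/2$. Hence \eqref{eq:bias} yields $\E y_t\ge c\min(H,H^2/\sqrt N)$.

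Accuracy at the absorbing state with reward $1$ requires $H-\bar h\le\eps$. So at least half of the weight lies on indices with $h_t\ge H/2$. Accuracy at the action wait requires $\E\bar y\le\eps+(H-\bar h)/2\le3\eps/2$. Thus $\min(H,H^2/\sqrt N)\le C\eps$, which proves the assertion when $H_0>C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard}}

\begin{proof}
(i) In both families the steps do not increase and the batches do not decrease, so $N_*\le2B_T/\eta_T$. For a polynomial schedule,
\[
N\ge\frac{TB_T}{2(1+\beta)},\qquad\frac H8\le\sum_t\eta_t\le\frac{T\eta_T}{1-\rho}.
\]
Hence $N\ge(1-\rho)HN_*/(32(1+\beta))$.

For a rescaled linear schedule, put $x=bT$. Then $H/8\le T\log(1+x)/x$ and $N_*\le2B(1+x)$. Since $x\ge\log(1+x)$,
\[
N=BT\ge\frac{HN_*}{16}\,\frac{x}{(1+x)\log(1+x)}\ge\frac{HN_*}{16(1+\log(1+x))}.
\]
Also $1\le\sum_t\eta_t\le T/b$, so $x\le N^2$. In both cases, apply Theorem~\ref{thm:lower}(i).

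(ii) Here $\eta/B=K/n$. Use a single block, from the first index at which the elapsed time reaches $K/2$ up to $T$. The constant amplitude $\alpha=\sqrt{K/n}$ matches it and is unchanged by shifts. So \eqref{eq:persist} and \eqref{eq:restart} hold for this amplitude, by Lemma~\ref{lem:gauss}(ii) and Claim~\ref{cl:block} alone. As for the earliest block in the proof of Theorem~\ref{thm:main}, they give $\|m_{\alpha,\Delta_T}(u)-\Delta_T\|\le C\omega$ for $u\le1$. The last paragraph of that proof then bounds the residual by $C\omega\le C(\ell H)^{3/2}/\sqrt N$.
\end{proof}

\subsection{Proof of Main and Preliminary Lemmas}

We first need a total variance inequality. For every policy matrix $J$, the vector $\psi=3H^2-(Q^*)^2$, whose entries lie in $[2H^2,3H^2]$, satisfies
\begin{equation}\label{eq:var}
\sigma^2+H\le(I-J)\psi+2HJg .
\end{equation}
Indeed, $(R+\gamma V^*(S'))^2\le\gamma V^*(S')^2+2H$ and $V^*(s)^2\le Q^*(s,a)^2+2Hg(s,a)$. Hence $\sigma^2\le J(Q^*)^2-(Q^*)^2+2HJg+2H$. This is \eqref{eq:var}, because $(I-J)\mathbf 1=\mathbf 1/H$.

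\begin{lemma}\label{lem:sens}
Let $Y,Y'$ solve \eqref{eq:ode} with the same speed and initial value, and with paths $U,U'$. Then
\[
\|Y_v-Y'_v\|\le6H\Big(\int_0^v\|U_\tau-U'_\tau\|^2d\tau\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Interpolate linearly between the clipped paths $X$ and $X'$, and consider the solution for any intermediate path. That path is bounded by $1$. Abbreviate $\langle F\rangle=\int_0^v\lambda(\tau)M(v,\tau)F_\tau\,d\tau$. Then $\langle\mathbf 1\rangle\le H$, and $\langle(I-J)x\rangle=x-M(v,0)x$ for a fixed vector $x$.

By \eqref{eq:soft}, $Y_v\le M(v,0)Y_0+H-\langle Jg\rangle$, so $\langle Jg\rangle\le5H$. Now \eqref{eq:var} gives $\langle\sigma^2\rangle\le13H^2$, and hence $\langle J\sigma^2\rangle\le14H^2$.

The derivative of $Y_v$ along the interpolation is $\langle J(X'-X)\rangle$, and $|X'_\tau-X_\tau|\le\sigma\|U'_\tau-U_\tau\|$. By the Cauchy--Schwarz inequality, the square of each entry of this derivative is at most $14H^2\int_0^v\lambda\|U'-U\|^2$.
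\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:gauss}}
\begin{proof}
(i) Shifting $W$ by $\int_0^\cdot\varphi$ changes $U_\tau$ by $\int_0^\tau e^{u-\tau}\alpha(u)\varphi(u)\,du$. By Young's inequality, this change has $L^2$ norm at most $\bar\alpha\|\varphi\|_{L^2}$, with the Euclidean norm on $\mathbb R^D$. By Lemma~\ref{lem:sens}, each entry of $Y^\lambda_\tau$ is thus $6H\bar\alpha$-Lipschitz along the Cameron--Martin space. An $A$-Lipschitz functional $F$ satisfies $\Pp(|F-\E F|>x)\le2e^{-x^2/(2A^2)}$ \cite{bogachev}. This gives the first assertion.

For the second, note that $U_j(z)$ is Gaussian with variance at most $\bar\alpha^2$. On $[j,j+1]$ we have $|U_\tau|\le|U_j|+|\int_j^\tau e^{u-j}\alpha\,dW|$. Apply the reflection principle and a union bound over $z$ and the integers $j\le K$.

(ii) We have $U_{u+\tau}=e^{-\tau}U_u+U'_\tau$, where $U'$ starts at zero and has amplitude $\alpha(u+\cdot)$. Let $Y'$ start at $f'$ and be driven by $U'$. By \eqref{eq:stable},
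\[
\|Y_{u+\tau}-Y'_\tau\|\le e^{-\tau/H}\|Y_u-f'\|+H\|U_u\| .
\]
Take expectations and use (i).

For (iii) and (iv), let $d\widetilde U=-\mu\widetilde U\,d\tau+\widetilde\alpha\,dW$ with $\widetilde U_0=0$, where $\mu\in[1/2,2]$ and $\widetilde\alpha\in[0,2\bar\alpha]$ are deterministic functions. Then $\E\widetilde U_\tau(z)^2\le4\bar\alpha^2$, and
\[
\widetilde U_\tau-U_\tau=\int_0^\tau e^{u-\tau}\big[(1-\mu)\widetilde U\,du+(\widetilde\alpha-\alpha)\,dW\big].
\]
The coordinates of this difference are centered Gaussians with a common variance. So the mean of its squared maximum norm is at most $C\ell$ times that variance. Let $\widetilde Y$ be the unit speed solution driven by $\widetilde U$. Young's inequality, the It\^o isometry and Lemma~\ref{lem:sens} give
\begin{equation}\label{eq:compare}
\E\|\widetilde Y_v-Y^1_v\|\le CH\sqrt\ell\,\big(\bar\alpha\|\mu-1\|_{L^2[0,v]}+\|\widetilde\alpha-\alpha\|_{L^2[0,v]}\big).
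\end{equation}

On $[0,0.7k]$ we have $|\alpha_k'|\le\bar\alpha/k$. Taking $\mu=1$ and $\widetilde\alpha=\alpha_k(u+\cdot)$ in \eqref{eq:compare} proves (iii).

For (iv), note that $|\Lambda(\tau)-\tau|\le\sqrt k\,\|\lambda-1\|_{L^2}\le0.1k$. The process $Y^\lambda\circ\Lambda^{-1}$ solves the unit speed equation driven by $U\circ\Lambda^{-1}$. By Brownian time change, this path has the law of $\widetilde U$ with
\[
\mu=1/(\lambda\circ\Lambda^{-1}),\qquad\widetilde\alpha=\sqrt\mu\,(\alpha_k\circ\Lambda^{-1}).
\]
Here $\|\mu-1\|_{L^2}\le C\|\lambda-1\|_{L^2}$, and pointwise
\[
|\widetilde\alpha-\alpha_k|\le\bar\alpha|\mu-1|+\bar\alpha k^{-1/2}\|\lambda-1\|_{L^2}.
\]
Apply \eqref{eq:compare} with $v=\Lambda(\tau)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:prior}}
\begin{proof}
(i) Each entry of $\Xi_t$ and $Z_t$ is a weighted sum of centered single-sample terms. The weights are deterministic, lie in $[0,\bar\alpha^2]$ and sum to at most $1$. So their squares sum to at most $\bar\alpha^2$. Bernstein's inequality and a union bound give $|\Xi_t|\le C(\sigma\bar\alpha\sqrt\ell+H\bar\alpha^2\ell)$, and we have $H\bar\alpha\sqrt\ell\le1$. The terms of $Z_t$ are martingale differences bounded by $2\|\Delta_{u-1}\|$. Set them to zero once $\|\Delta_{u-1}\|$ exceeds $R_0$, and apply Azuma's inequality.

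(ii) Take $\bar\alpha^2=K/n$ and $b=C\bar\alpha\sqrt\ell$, with the constant from (i). Put $\varsigma=bH^{3/2}\le C\ell H^2/\sqrt n\le1$ and $\varphi=b\psi/(2\sqrt H)$. Then $b\sigma\le\varphi\le2\varsigma$. Since $\sigma^2+H\ge2\sigma\sqrt H$ and $b\sqrt H\le1$, \eqref{eq:var} gives $J(\varphi-g)\le\varphi-b\sigma$ for every policy matrix. Maximizing over $J$, and separately taking an optimal policy, for which $Jg=0$, we get
\[
\cB\varphi\le\varphi-b\sigma,\qquad\cB(-\varphi)\ge-(\varphi-b\sigma).
\]

Suppose that $\|\Delta_t\|\le R_0$ for all $t\ge i$. On the event in (i), $|\Xi_t+Z_t|\le b\sigma+x$ with $x=b(1+R_0)$. The operator $\cB$ is monotone and satisfies $\cB(v+x)=\cB v+\gamma x$. Induction in \eqref{eq:y} therefore gives $|y_t|\le\varphi-b\sigma+a_t$, where $a_i=H$ and $a_t=(1-\eta_t/H)a_{t-1}+\eta_t\gamma x$. Thus
\[
\|\Delta_t\|\le2\varsigma+bH(1+R_0)+He^{-\tau_t/H}.
\]
Apply this first with $i=0$ and $R_0=H$. It gives $\|\Delta_t\|\le C\varsigma\sqrt H$ once the elapsed time reaches $K/4$. Apply it again from that index, with $R_0=C\varsigma\sqrt H$. Once the elapsed time reaches $K/2$, we obtain $\|\Delta_t\|\le C(\varsigma+\varsigma^2)\le C\ell H^2/\sqrt n$. This is at most $1$ when $C_0$ is large.
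\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:convex}}
\begin{proof}
Let primes denote derivatives in $\theta$ at $\theta=0$. They vanish at time $u$, and on $[u,v]$ they satisfy
\[
\dot Y'=\lambda(J-I)Y'+r,\qquad
\dot Y''=\lambda(J-I)Y''+2(J-I)Y'+\lambda\nabla^2\tB\,[Y',Y'] .
\]
The first equation gives $Y'_\tau=G(u,\tau)$. The last term of the second is nonnegative by convexity. Hence $\phi''(0)\ge2G_2(u,v)$, where
\[
G_2(u,v)=\int_u^vM(v,\tau)(J_\tau-I)G(u,\tau)\,d\tau .
\]
Let $w$ be the midpoint of $[u,v]$. For $\tau\ge w$ we have $G(u,\tau)=M(\tau,w)G(u,w)+G(w,\tau)$. Therefore
\[
G_2(u,v)=M(v,w)G_2(u,w)+G_2(w,v)+A\,G(u,w),\qquad
A=\int_w^vM(v,\tau)(J_\tau-I)M(\tau,w)\,d\tau .
\]

To bound $A$, hold the matrices $J_\tau$ fixed. Then $A$ is the derivative of $M(v,w)$ when a constant is added to $\lambda$. Let $s_1<\dots<s_p$ be the points of an auxiliary Poisson process of intensity $\lambda$ on $[w,v]$. The series solution of the linear equation is $M(v,w)=\E[J_{s_p}\cdots J_{s_1}]$, with the expectation taken over these points only. Differentiating term by term gives
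\[
A=\E\Big[\Big(\sum_{i=1}^p\frac1{\lambda(s_i)}-(v-w)\Big)J_{s_p}\cdots J_{s_1}\Big].
\]
The scalar factor has mean zero and variance $\int_w^v1/\lambda\le v-u$, and the matrix product has norm at most $1$. So $\|A\|\le\sqrt{v-u}$, and
\[
\|G_2(u,v)\|\le\|G_2(u,w)\|+\|G_2(w,v)\|+(v-u)\Gamma(\lambda).
\]
On an interval of length $h\le1$, the definition gives $\|G_2\|\le2h\Gamma(\lambda)$. At most $\lceil\log_2k\rceil\le C\ell$ rounds of bisection reach such intervals. Hence $\|G_2(u,v)\|\le C\ell(v-u)\Gamma(\lambda)$.
\end{proof}

\end{document}
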